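# The Privacy Capacity of Randomly Sampled Similarity Tuples

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertain similarity triplets were proposed so that exposing one label would not disclose others. That argument concerns a single triplet, whereas triplets sampled from a finite population overlap. We ask how much supervision randomly sampled $k$-tuples, annotated through class similarity alone, can carry before one exposed label becomes informative about a typical other individual. The adversary sees the annotated tuples but no features. For two equally likely classes, we determine this capacity exactly for $k=3$ and for every even $k$. Pairs carry $1/2$ bit per individual. Triplets carry $\frac32\log_2\frac43\approx0.6226$ bits, and the uncertain similarity rule attains this value. For even $k\ge4$, the capacity equals the satisfiability threshold of random $k$-XORSAT, about $0.9768$ for quadruples. For odd $k\ge5$, that threshold is an upper bound. We also show that with unequal class priors the uncertain similarity rule leaks at every positive sampling density.

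## Introduction

Similarity-based learning trains a classifier from statements about which instances share a class (Bao, Niu, and Sugiyama 2018). It is attractive when labels are sensitive, but one label of a similar pair determines the other. Wei et al. (2025) respond with Uncertain Similarity and Unlabeled Learning (USimUL), where a triplet states only that its first member agrees with at least one of the other two. They describe this as full privacy protection against one exposed label, and they give an error bound that decreases with the number of triplets.

These two aims conflict in a population of $N$ individuals. As triplets accumulate they overlap, and an exposed label can be propagated along chains of them. Uncertainty postpones this effect, but it also makes each triplet less informative. It is therefore unclear whether uncertainty gains anything, and whether another annotation rule would gain more.

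We compare rules by the number of bits per individual that they deliver while the effect of an exposure stays local. We call the best value over all rules on $k$-tuples the *privacy capacity*. Our contributions are as follows, where (1) and (2) assume equally likely classes.

(1) The capacity of triplets is $\frac32\log_2\frac43$, about $25\%$ above that of pairs. The USimUL rule attains it, so no other triplet rule improves on it. We identify all the optimal rules.

(2) For every $k\ge4$, no rule exceeds the $k$-XORSAT threshold, and a parity rule attains this bound when $k$ is even. In particular, a fourth member raises the capacity by about $57\%$.

(3) With unequal priors, the USimUL rule leaks at every positive density. The leakage vanishes as the priors become equal if and only if there are at most $3/2$ triplets per individual.

## Related Work

**Similarity Supervision and Privacy.** Bao, Niu, and Sugiyama (2018) construct risk estimators from similar pairs. Cui et al. (2020) do so from triplet comparisons, and their accepted triplets coincide with those of USimUL after reordering. These works treat tuples as independent samples. Rassouli, Rosas, and Gündüz (2020) study releases, such as parities, that are independent of each single sample.

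**Recovery Thresholds.** Our privacy condition expresses the failure of weak recovery in a planted constraint model. Liu, Mohanty, and Raghavendra (2021) give recovery algorithms for general models above the bound of Kesten and Stigum (1966). Gu and Polyanskiy (2023) and Gu and Pandey (2024) prove that bound tight in several regimes of the hypergraph block model. Gu (2026) extends these regimes, with applications to not-all-equal satisfiability. The USimUL constraint is a not-all-equal constraint with one negated variable, so we do not claim the value $3/2$ itself as new. Theorem 5 uses the erasure comparison familiar from this literature (see also Roozbehani and Polyanskiy 2019), and adds an inequality that covers all triplet rules at once.

**Sparse Codes.** The XORSAT threshold is known (Dietzfelbinger et al. 2010; Pittel and Sorkin 2016), as is its role as the recovery threshold for noiseless parities (Ayre et al. 2020). Coja-Oghlan et al. (2018) express the threshold of a given model as an infinite-dimensional variational problem, under a convexity hypothesis that general rules need not satisfy. To our knowledge, the optimum over all rules has not been determined before for any $k\ge3$. Our converse builds on the area theorem (Méasson, Montanari, and Urbanke 2008), information combining (Sutskover, Shamai, and Ziv 2005), and Fourier analysis of symmetric channels (Richardson and Urbanke 2008). Its new ingredient is Lemma 7.

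## Methodology

In this section, we define the capacity, relate it to learning, and compute it. All proofs are in the appendices.

### Preliminaries

**Similarity Rules.** The individuals have independent labels $y_1,\dots,y_N\in\{\pm1\}$ with class priors $\pi_+,\pi_-$. Unless stated otherwise, $\pi_+=1/2$. We draw a Poisson number of uniformly random $k$-tuples. For each, an annotator gives an answer whose law depends only on which members share a class. Some answers may cause the tuple to be discarded. The remaining tuples are published with their answers.

An answer matters only through its likelihood. We therefore define a *rule* as a random function $\psi:\{\pm1\}^k\to[0,\infty)$, drawn from a finite set with probabilities $p_\psi$, such that each $\psi$ has average $1$ and satisfies $\psi(-\sigma)=\psi(\sigma)$. We extend $\psi$ multilinearly to $[-1,1]^k$. Definition 1 of Wei et al. is the rule

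$$\psi_{US}(\sigma)=\tfrac43\,\mathbf 1[\sigma_1=\sigma_2\text{ or }\sigma_1=\sigma_3]=1+\tfrac13(\sigma_1\sigma_2+\sigma_1\sigma_3-\sigma_2\sigma_3).$$

**Released Data.** Given the labels, the release $G_\alpha$ at *density* $\alpha$ contains an independent Poisson number of copies of each *record* $(\mathbf v,\psi)$, $\mathbf v\in[N]^k$, with mean $\alpha p_\psi\psi(y_{\mathbf v})/N^{k-1}$. There are about $\alpha N$ records. The rule and the density stay fixed as $N\to\infty$. For uniform $\sigma$, put

$$\phi(u)=\frac{u\ln u-u+1}{\ln2},\qquad D=\mathbb E\,\phi(\psi(\sigma)),\qquad V=\mathbb E(\psi(\sigma)-1)^2 .$$

Thus $D$ is the information in one record, in bits. We exclude the trivial case $V=0$.

**Definition 1 (Privacy Capacity).** *The leakage of a release is*
$$L_N(\alpha)=\operatorname{Var}\big(\mathbb E[y_2\mid G_\alpha,y_1]\big).$$
*The release is private if $L_N(\alpha)\to0$. Its rate is $\rho=\alpha D$. The capacity $\mathrm{Cap}_k$ is the supremum of the rates of private releases over all rules on $k$-tuples.*

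This is a minimal requirement. It allows an exposure to affect nearby individuals, but not a constant fraction of the population.

### Privacy, Information, and Learning

Let $S_\varepsilon$ expose each label independently with probability $\varepsilon$, and put $Q_N(\alpha,\varepsilon)=\operatorname{Var}(\mathbb E[y_1\mid G_\alpha,S_\varepsilon])$. The following lemma is a variant of a connection made by Coja-Oghlan et al. (2018).

**Lemma 2.** *(a) If $G_\alpha$ is private, then $I(y;G_\alpha)=\rho N+o(N)$.*

*(b) If $I(y;G_\alpha)=\rho N+o(N)$ and $\alpha'<\alpha$, then $G_{\alpha'}$ is private and $\lim_{\varepsilon\to0}\limsup_N Q_N(\alpha',\varepsilon)=0$.*

*Both statements also hold along subsequences of $N$.*

The rate measures how large a hypothesis class can be resolved by a learner who does have features.

**Proposition 3.** *Let $y_v=f^*(x_v)$, where the $x_v$ are i.i.d. and $f^*$ is uniform in a finite class $\mathcal F_N$ of $\pm1$-valued classifiers with $\mathbb Ef(x)=0$. A learner sees $G_\alpha$ and all the $x_v$. Fix $\gamma>0$.*

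*(a) If $\log_2|\mathcal F_N|\ge(\rho+\gamma)N$, no learner identifies $f^*$ with probability tending to $1$.*

*(b) If $\log_2|\mathcal F_N|\le(\rho-\gamma)N$, the release is private, and distinct classifiers are uncorrelated, then some learner does.*

**The Local Tree.** For any class priors, define a random labelled tree whose root label is drawn from the prior. Consider a vertex with label $s$, a position $i$, a function $\psi$, and a pattern $\sigma$ with $\sigma_i=s$. The vertex has a Poisson number of records of this type, with mean $\alpha p_\psi\psi(\sigma)\prod_{j\ne i}\pi_{\sigma_j}$. Each record has $k-1$ new children with labels $\sigma_j$. An observer of the tree sees the positions and the functions $\psi$. The next lemma adapts an argument of Mossel, Neeman, and Sly (2015).

**Lemma 4.** *Fix $\pi_+\in(0,1)$, a depth $\ell\ge1$, and an individual $v$. Expose each other label independently with a fixed probability.*

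*(a) The labelled depth-$\ell$ neighborhood of $v$ converges in total variation to the first $\ell$ generations of the tree.*

*(b) Given $G_\alpha$, the exposed labels, and all labels at distance at least $\ell$ from $v$, the posterior mean of $y_v$ differs from the corresponding tree posterior mean by $o(1)$ in probability.*

**Messages.** With equal priors, a *message* is the posterior mean $m$ of a label given observations from its subtree. Its law is symmetric under $m\mapsto-m$. Given the label $s$, it has density $1+sm$ relative to that law. For a record whose children send messages $m_j$, put the parent's label $s$ in its position and write

$$\psi(m_1,\dots,s,\dots,m_k)=Z(1+\theta s).\tag{1}$$

By Bayes' rule, the children's messages have joint density $Z$ relative to independent copies, and the record sends the message $\theta$ to the parent. Terms weighted by $Z=0$ are read as zero. Two conditionally independent messages about the same label combine in the same way, with

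$$Z=1+m_1m_2,\qquad Z\theta=m_1+m_2.\tag{2}$$

### The Capacity of Triplets

**Theorem 5.** *For equal priors and any rule on triplets, $G_\alpha$ is private if $2\alpha V\le1$. If $2\alpha V>1$, then $\liminf_NL_N(\alpha)>0$.*

The largest private rate of a triplet rule is therefore $D/(2V)$. A triplet has four similarity patterns: either all members agree, or exactly one of the three differs from the others.

**Theorem 6.** *For equal priors,*
$$\mathrm{Cap}_2=\tfrac12,\qquad \mathrm{Cap}_3=\tfrac32\log_2\tfrac43 .$$
*A triplet rule attains $\mathrm{Cap}_3$ if and only if each of its nonconstant functions vanishes on one pattern and is constant on the other three. In particular, $\psi_{US}$ attains it at $\alpha=3/2$.*

### The Capacity of Larger Tuples

For $k\ge4$, let $\xi_k$ be the positive solution of $\xi=k\big(1-\xi/(e^\xi-1)\big)$, and put

$$z_k=1-e^{-\xi_k},\qquad \rho_k=\frac{\xi_k}{kz_k^{k-1}}.$$

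This is the satisfiability threshold of random $k$-XORSAT. For example, $\rho_4\approx0.9768$ and $\rho_6\approx0.9974$.

By Lemma 2, a private release leaves $1-\rho+o(1)$ bits of label entropy per individual. We will show that every rule leaves more than this when $\rho>\rho_k$. On the tree, hide each non-root label independently with probability $\eta$ and expose the rest. Let $h(\eta)$ be the increasing limit, as $\ell\to\infty$, of the entropy of the root given the tree, the exposed labels, and all labels at depth at least $\ell$.

**Lemma 7.** *Assume equal priors, $k\ge4$, and $\rho\le1$. For every rule, if $\eta h(\eta)\le e^{1/2-k}$, then*
$$h(\eta)\ge\exp\!\big(-k\rho\,(1-\eta h(\eta))^{k-1}\big).$$

Noiseless parities give equality. For other rules, messages can be *soft*, meaning neither certain nor useless. Soft messages pass through a record better than erasures of the same entropy, but they combine worse at an individual. We prove that the second effect outweighs the first.

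**Theorem 8.** *For equal priors and every even $k\ge4$,*
$$\mathrm{Cap}_k=\rho_k.$$
*For odd $k\ge5$, we have $\rho_{k-1}\le\mathrm{Cap}_k\le\rho_k$.*

For $k=4$, an optimal annotator reports whether the two pairs in a quadruple are of the same kind, that is, both similar or both dissimilar.

### Unequal Class Priors

The estimator of Wei et al. requires $\pi_+\ne1/2$. In that case their rule is never private, but the threshold $3/2$ still governs nearly balanced populations.

**Theorem 9.** *Use the rule $\psi_{US}$ with $\alpha>0$ and $\pi_+\in(0,1)\setminus\{1/2\}$. Then $\liminf_NL_N(\alpha)>0$. Moreover,*

$$\lim_{\pi_+\to1/2}\limsup_NL_N(\alpha)=0\quad\text{if }\alpha\le\tfrac32,$$

$$\liminf_{\pi_+\to1/2}\liminf_NL_N(\alpha)\ge\Big(\frac{2\alpha-3}{2\alpha+15}\Big)^2\quad\text{if }\alpha>\tfrac32.$$

## Comparison of Annotation Rules

Table 1 evaluates the theorems on several rules. It involves no simulation.

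| Rule | Bits per record | Threshold density | Bits per individual |
|---|---|---|---|
| Similar pairs | 1 | 1/2 | 0.500 |
| Triplet comparisons, both answers kept | 0.811 | 1/2 | 0.406 |
| Similar pair with an independent decoy | 0.5 | 1 | 0.500 |
| Uncertain similarity, $\psi_{US}$ | 0.415 | 3/2 | **0.623** |
| Parity of four | 1 | 0.977 | **0.977** |
| Parity of six | 1 | 0.997 | **0.997** |

*Table 1: Privacy thresholds for equal priors. Bold entries are the capacities for $k=3,4,6$.*

Wei et al. also describe their triplets informally as a similar pair with an unlabeled instance added. Taken literally, with the order of the two companions hidden, this is the decoy rule $1+\sigma_1(\sigma_2+\sigma_3)/2$. It gains nothing over pairs. The gain requires the conditioning in their formal definition.

## Conclusion

For random tuples and equal priors, uncertain similarity is an optimal triplet rule, and it remains private up to exactly $3/2$ triplets per individual. A higher private rate requires larger tuples. For each even size $k\ge4$, the limit is the $k$-XORSAT threshold.

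## References

Ayre, P.; Coja-Oghlan, A.; Gao, P.; and Müller, N. 2020. The satisfiability threshold for random linear equations. *Combinatorica*. arXiv:1710.07497.

Bao, H.; Niu, G.; and Sugiyama, M. 2018. Classification from pairwise similarity and unlabeled data. *ICML*.

Coja-Oghlan, A.; Krzakala, F.; Perkins, W.; and Zdeborová, L. 2018. Information-theoretic thresholds from the cavity method. *Adv. Math.* arXiv:1611.00814.

Cui, Z.; Charoenphakdee, N.; Sato, I.; and Sugiyama, M. 2020. Classification from triplet comparison data. *Neural Comput.* arXiv:1907.10225.

Dietzfelbinger, M.; Goerdt, A.; Mitzenmacher, M.; Montanari, A.; Pagh, R.; and Rink, M. 2010. Tight thresholds for cuckoo hashing via XORSAT. *ICALP*.

Gu, Y. 2026. Exact reconstruction thresholds on hypertrees over a symmetric binary alphabet. arXiv:2606.21699.

Gu, Y.; and Pandey, A. 2024. Community detection in the hypergraph stochastic block model and reconstruction on hypertrees. arXiv:2402.06856.

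Gu, Y.; and Polyanskiy, Y. 2023. Weak recovery threshold for the hypergraph stochastic block model. *COLT*.

Kesten, H.; and Stigum, B. P. 1966. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*

Liu, S.; Mohanty, S.; and Raghavendra, P. 2021. On statistical inference when fixed points of belief propagation are unstable. arXiv:2101.10882.

Méasson, C.; Montanari, A.; and Urbanke, R. 2008. Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inf. Theory*.

Mossel, E.; Neeman, J.; and Sly, A. 2015. Reconstruction and estimation in the planted partition model. *Probab. Theory Relat. Fields*.

Pittel, B.; and Sorkin, G. B. 2016. The satisfiability threshold for $k$-XORSAT. *Combin. Probab. Comput.*

Rassouli, B.; Rosas, F. E.; and Gündüz, D. 2020. Data disclosure under perfect sample privacy. *IEEE Trans. Inf. Forensics Secur.* arXiv:1904.01711.

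Richardson, T.; and Urbanke, R. 2008. *Modern Coding Theory*. Cambridge University Press.

Roozbehani, H.; and Polyanskiy, Y. 2019. Low density majority codes and the problem of graceful degradation. Preprint.

Sutskover, I.; Shamai, S.; and Ziv, J. 2005. Extremes of information combining. *IEEE Trans. Inf. Theory*.

Wei, M.; Li, Z.; Ying, P.; and Xu, X. 2025. Learning from uncertain similarity and unlabeled data. arXiv:2509.11984.

## A. Proof of Lemma 2

Let $\langle\cdot\rangle$ denote posterior expectation given $(G_t,S_\varepsilon)$. Increasing $t$ by $dt$ adds conditionally independent Poisson counts. A count with mean $\lambda(y)\,dt$ adds $\mathbb E[\lambda\log_2(\lambda/\langle\lambda\rangle)]\,dt+o(dt)$ to the mutual information. Summing over records and integrating gives

$$\rho-\frac{I(y;G_\alpha\mid S_\varepsilon)}N=\int_0^\alpha\mathbb E\,\phi\big(\langle\psi(y_{\mathbf v})\rangle\big)\,dt+O(1/N),\tag{3}$$

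where $\mathbf v$ is a fresh uniform tuple. The error term accounts for repeated indices.

On $[0,2^k]$, the function $\phi(u)$ lies between positive multiples of $(u-1)^2$. Let $y',y''$ be conditionally independent posterior samples, and put $R=N^{-1}\sum_vy'_vy''_v$. Expanding $\psi$ in its Fourier basis gives

$$\mathbb E\big(\langle\psi(y_{\mathbf v})\rangle-1\big)^2=\sum_{A\ne\emptyset}\mathbb E\hat\psi(A)^2\;\mathbb ER^{|A|}+O(N^{-1/2}).$$

Indeed, each cross term contains the empirical mean of $y'$ or $y''$, and each sample is marginally uniform. Only even $|A|$ occur. Hence, uniformly in $t$, the integrand of (3) lies between $c(\mathbb ER^2)^{k/2}-o(1)$ and $c'\,\mathbb ER^2+o(1)$, where $c,c'>0$ depend only on the rule.

Flip symmetry gives $\mathbb E[y_2\mid G_t,y_1]=y_1\mathbb E[y_1y_2\mid G_t]$. So when $\varepsilon=0$ we have $\mathbb ER^2=L_N(t)+O(1/N)$. Since $L_N(t)$ is nondecreasing in $t$, equation (3) proves (a) and the first claim of (b).

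For general $\varepsilon$, we have $\mathbb ER^2\ge(\mathbb ER)^2=Q_N(t,\varepsilon)^2$, which is also nondecreasing in $t$. Moreover, $I(y;G_\alpha\mid S_\varepsilon)\ge I(y;G_\alpha)-\varepsilon N$. Under the hypothesis of (b), equation (3) therefore gives

$$c(\alpha-\alpha')\,Q_N(\alpha',\varepsilon)^k\le\varepsilon+o(1).\qquad\square$$

## B. Proof of Proposition 3

Let $P_y$ be the law of $G=G_\alpha$ given $y$, and let $P$ be its average over uniform $y$. Let $P_0$ be the law with Poisson means $\alpha p_\psi/N^{k-1}$. Then

$$\mathrm{KL}(P_y\|P_0)=\alpha N\,\mathbb E_{\mathbf v,\psi}\,\phi(\psi(y_{\mathbf v})).$$

This has mean $\rho N+O(1)$, and it equals $\rho N+o(N)$ in probability. Its mean bounds $I(f^*;G\mid x_1,\dots,x_N)$, so Fano's inequality gives (a).

For (b), the variable $\log_2(P_y(G)/P_0(G))$ has conditional variance $O(N)$ given $y$. It is therefore $\rho N+o(N)$ in probability. By Lemma 2(a), $\log_2(P(G)/P_0(G))$ has mean $o(N)$. Its negative part has bounded mean, so it is $o(N)$ in probability. Thus, with probability tending to $1$, the true labels pass the test

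$$P_y(G)/P(G)\ge2^{(\rho-\gamma/2)N}.$$

The labels assigned by any $f\ne f^*$ are uniform and independent of $G$. By Markov's inequality, they pass with probability at most $2^{-(\rho-\gamma/2)N}$. A union bound finishes the proof. $\square$

## C. Proof of Lemma 4

Let $\Delta=\pi_+-\pi_-$. The empirical mean $\bar y$ tends to $\Delta$. Explore the neighborhood breadth first. Each step reveals independent Poisson counts whose means converge to those of the tree. The number $n$ of explored individuals is bounded in probability, and a record meets them in two positions with probability $O(n^2/N)$. This proves (a).

Put $\bar\psi(t)=\mathbb E\psi(t,\dots,t)$. The posterior given $G_\alpha$ is proportional to

$$\prod_u\pi_{y_u}\prod_{(\mathbf v,\psi)\in G_\alpha}\psi(y_{\mathbf v})\;\cdot\;e^{-\alpha N\bar\psi(\bar y)}.$$

Let only the labels at distance less than $\ell$ from $v$ vary. Their number is bounded in probability. Up to a constant and a factor $1+o(1)$, the exponential is then $\prod_ue^{-\alpha\bar\psi'(\Delta)y_u}$, taken over those individuals.

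On the tree, the Poisson normalization at such a vertex is

$$\exp\Big(-\alpha\sum_i\mathbb E\psi(\Delta,\dots,y_u,\dots,\Delta)\Big)\propto e^{-\alpha\bar\psi'(\Delta)y_u},$$

where $y_u$ occupies position $i$. All other factors coincide, which proves (b). $\square$

## D. Proof of Theorem 5

Put $\kappa=2\alpha V$. For a parent with label $s$ in any of the three positions, write

$$\psi=1+s(a\sigma'+b\sigma'')+c\sigma'\sigma''.$$

The variance of this function is $V_\psi=a^2+b^2+c^2$. The sum of $a^2+b^2$ over the three positions is $2V_\psi$.

**Step 1: one record.** Let the children's messages have squares $u$ and $v$. Averaging (1) over their signs gives

$$F(u,v):=\mathbb E[Z\theta^2]=\frac{a^2u+b^2v-2abc\,uv}{1-c^2uv}=b^2v+\frac{u(a-bcv)^2}{1-c^2uv}.$$

If the denominator vanishes, nonnegativity of $\psi$ forces $a=bc$, and the value is $b^2$. The function $F$ is convex in $u$, and by symmetry in $v$. Therefore

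$$F(u,v)\le a^2u(1-v)+b^2v(1-u)+F(1,1)\,uv.\tag{4}$$

Let $p=(p_0,\dots,p_3)$ be the probabilities of the four patterns under the density $\psi$. Knowing whether the two children agree leaves two possible patterns. Each pair of patterns arises in this way exactly once over the three positions. Thus, with $0/0=0$,

$$J(p):=\sum_{\text{positions}}F(1,1)=\sum_{i<j}\frac{(p_i-p_j)^2}{p_i+p_j},\qquad V(p):=V_\psi=\sum_{i<j}(p_i-p_j)^2 .$$

**Step 2: the inequality $J(p)\le3V(p)$.** For nonuniform $p$, write

$$p_i=(1-\tau)/4+\tau p_i',\qquad 0<\tau\le1,\tag{5}$$

where $p'$ is a probability vector with a zero entry. Then $V(p)=\tau^2V(p')$. Convexity of $1/t$ gives

$$J(p)\le\tau^2\big[2(1-\tau)V(p')+\tau J(p')\big].$$

It therefore suffices to treat $p'=(0,u,v,w)$ with $u\le v\le w$. In this case,

$$3V(p')-J(p')=\sum_{(s,t)\in\{(u,v),(u,w),(v,w)\}}\Big[4(s-t)^2-\frac{(s-t)^2}{s+t}\Big].$$

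The two pairs containing $w$ have $s+t\ge1/2$, so each contributes at least $2(s-t)^2$. If $u+v\ge1/4$, the remaining term is nonnegative. Otherwise it is at least $-1/4$, while $2(w-u)^2\ge1/2$. This proves the inequality.

**Step 3: privacy for $\kappa\le1$.** Let $q_\ell$ be the mean square of the root's message given the labels at depth $\ell$. It decreases to a limit $q$. Taking $a=b=c=1$ in (4) shows that $\mathbb E(1-m^2)$ is supermultiplicative under the combination (2). The root has a Poisson number of records, with mean $\alpha$ in each position. Steps 1 and 2 give

$$1-q_{\ell+1}\ge\exp\!\big(-\alpha[2Vq_\ell(1-q_\ell)+3Vq_\ell^2]\big)=\exp\!\big(-\kappa(q_\ell+q_\ell^2/2)\big).$$

If $\kappa\le1$, then $-\ln(1-q)\le q+q^2/2$, which forces $q=0$. Individuals $1$ and $2$ are at distance at least $\ell$ with probability tending to $1$. By Lemma 4, $\limsup_NL_N\le q_\ell$ for every $\ell$, so the release is private.

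**Step 4: leakage for $\kappa>1$.** For use in Appendix H, we allow either $\Delta=\pi_+-\pi_-=0$ with any triplet rule, or any $|\Delta|<1$ with $\psi_{US}$. Expose each label, including the root's, with probability $\varepsilon$. Let $\hat y$ be the root's posterior mean given the first $\ell$ generations and their exposed labels. Put $r_\ell=\operatorname{Var}\hat y$ and $n_\ell=(r_\ell+\Delta^2)^{1/2}$.

Give each record at the root the score $g=a\hat y'+b\hat y''$, using its children's depth-$\ell$ estimates. Let $T$ be the total score. Given the root label $s$, the records form a Poisson process with intensity $\alpha(1+sg+c\hat y'\hat y'')$ in each position, relative to independent copies of $\hat y$. Hence $\mathbb E[T\mid s]=\text{const}+As$, where

$$A=\alpha\sum_{\text{positions}}\mathbb Eg^2=\kappa\big(r_\ell+\tfrac23\Delta^2\big).$$

Here we used $\sum(a+b)^2=4/9$ and $\kappa=2\alpha/3$ for $\psi_{US}$. We have $|\Delta g|\le2n_\ell$, and for fixed $\psi$ we have $\mathbb E[|\hat y'\hat y''|g^2]\le2(a^2+b^2)n_\ell^3$. Therefore

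$$\mathbb E\operatorname{Var}(T\mid s)\le A(1+2n_\ell)+2\kappa n_\ell^3\le A(1+5n_\ell).$$

Comparing the posterior mean with the best affine function of $T$ gives

$$r_{\ell+1}\ge\frac{(1-\Delta^2)^2A}{1+A+5n_\ell}.\tag{6}$$

If $\varepsilon>0$ or $\Delta\ne0$, then $r_\ell$ increases to a positive limit $r$. Passing to the limit in (6) and using $\kappa r_\ell\le A\le\kappa n_\ell$, we obtain

$$\sqrt{r+\Delta^2}\ge\frac{\kappa(1-\Delta^2)^2-1}{\kappa+5}.\tag{7}$$

Now take $\Delta=0$, and choose $\alpha'<\alpha$ with $2\alpha'V>1$. By (7) and Lemma 4(a), $\liminf_NQ_N(\alpha',\varepsilon)$ has a positive lower bound independent of $\varepsilon>0$. By Lemma 2, $L_N(\alpha)$ cannot tend to zero along any subsequence. $\square$

## E. Proof of Theorem 6

By Theorem 5, we must maximize $D/(2V)$. Let $K(p)$ be the relative entropy, in nats, of the pattern law $p$ from the uniform law. Then $D\ln2=\mathbb EK(p)$ and $V=\mathbb EV(p)$. We claim that

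$$K(p)\le3\ln(4/3)\,V(p),\tag{8}$$

with equality for nonuniform $p$ exactly when $p$ is uniform on three patterns.

Suppose first that $p$ has a zero entry. Let $\chi$ be its chi-square divergence from the uniform law on the other three patterns. Then $K(p)\le\ln(4/3)+\chi$ and $3V(p)=1+4\chi$. Since $4\ln(4/3)>1$, inequality (8) holds, with equality exactly when $\chi=0$.

In general, use (5). We have $u\ln u-u+1=(u-1)^2g(u)$, where

$$g(u)=\int_0^1\frac{1-t}{1+t(u-1)}\,dt$$

is convex and $g(1)=1/2$. Thus

$$K(p)\le\tau^2\big[(1-\tau)V(p')/2+\tau K(p')\big].$$

Since $1/2<3\ln(4/3)$, this gives (8), strictly when $\tau<1$. Averaging (8) over $\psi$ proves the claims for triplets.

A pair rule is a triplet rule that ignores an added random member. For $\psi=1+a\sigma_1\sigma_2$, the variance is $a^2$. The information is at most $a^2$ bits by the series (9) below, with equality at $a=\pm1$. Hence $\mathrm{Cap}_2=1/2$. $\square$

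## F. Proof of Lemma 7

**Step 0: notation.** Define

$$C(\theta)=\frac{\phi(1+\theta)+\phi(1-\theta)}2=\sum_{r\ge1}w_r\theta^{2r},\qquad w_r=\frac1{2r(2r-1)\ln2}.\tag{9}$$

The weights sum to $1$. The function $\bar C=1-C$ is the entropy of a sign with mean $\theta$, and it is concave.

As $\ell\to\infty$, the root's messages form a bounded backward martingale. Let $m^\circ$ be the limit, so that $h:=h(\eta)=\mathbb E\bar C(m^\circ)$. A child's limiting message $m$ is a copy of $m^\circ$ with probability $\eta$, and a uniform sign otherwise. Put

$$\delta=\mathbb E\bar C(m)=\eta h\le e^{1/2-k}<0.031,\qquad z=1-\delta.$$

We measure the advantage of $m$ over an erasure of the same entropy by

$$d(\theta)=\mathbb EC(\theta m)-zC(\theta)=\sum_rw_r(\mathbb Em^{2r}-z)\theta^{2r}.$$

The moments $\mathbb Em^{2r}$ are nonincreasing in $r$ and have $w$-average $z$. This has two consequences.

- **(P1)** We have $d\ge0$ and $d(\pm1)=0$, and $d(\theta)/(1-\theta^2)$ is nondecreasing in $|\theta|<1$. Indeed, the coefficients of this quotient are the partial sums of those of $d$, and these are nonnegative.
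- **(P2)** The ratio $d(\theta)/C(\theta)$ is at most $\delta$ and is nonincreasing in $|\theta|>0$. Indeed, it averages the sequence $\mathbb Em^{2r}-z$ with weights proportional to $w_r\theta^{2r}$. These weights shift toward larger $r$, in likelihood-ratio order, as $|\theta|$ grows.

The argument for $d\ge0$, applied to a constant $|m|=u$, also gives $C(u\theta)\ge C(u)C(\theta)$.

Randomly permuting each tuple together with the arguments of its function changes neither the posterior nor $D$. We may therefore assume that the law of $\psi$ is permutation invariant.

For $0\le j\le k-1$, define $(Z_j,\theta_j)$ by (1), using $j$ independent copies of $m$ and $k-1-j$ independent uniform signs. Put

$$B_j=\mathbb E\phi(Z_j),\qquad \Omega_j=\mathbb E[Z_jd(\theta_j)],\qquad \Lambda=k\alpha\,\mathbb E[Z_{k-1}C(\theta_{k-1})].$$

Let $\Phi_j$ be the mean of $\phi(\psi(\cdot))$ at $j$ copies of $m$ and $k-j$ uniform signs. Then $\Phi_0=D$, and $\Phi_j\le D$ by Jensen's inequality. For fixed $Z,\theta$ and any symmetric variable $t\in[-1,1]$,

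$$\mathbb E\phi(Z(1+\theta t))=\phi(Z)+Z\,\mathbb EC(\theta t).$$

Taking $t$ to be a uniform sign, and then $t=m$, gives

$$\Phi_{j+1}=z\Phi_j+\delta B_j+\Omega_j,\qquad \Lambda=k\alpha(\Phi_{k-1}-B_{k-1})\le k\rho\le k.\tag{10}$$

The same computation for the function $\psi(0,\cdot)$ gives $B_{j+1}\ge zB_j$ for $j\le k-2$.

**Step 1: one more message preserves most of the advantage.** We show that

$$\Omega_j\le\tfrac54\Omega_{j+1}+2\delta B_j\qquad(0\le j\le k-2).\tag{11}$$

Fix $\psi$, $j$ messages, and $k-2-j$ signs. What remains is a nonnegative function $Y(1+as+bt+cst)$ of the parent's label $s$ and one further argument $t$. Put

$$\Theta(t)=\frac{a+ct}{1+bt},\qquad W(t)=(1+bt)\,d(\Theta(t)).$$

Then $\Omega_j=\mathbb E[Y(W(1)+W(-1))]/2$ and $\Omega_{j+1}=\mathbb E[YW(m)]$. Also $\mathbb E[YC(b)]\le B_j$, and by permutation invariance $\mathbb E[YC(a)]\le B_j$. We claim that

$$\mathbb E_mW(|m|)\ge\tfrac45W(1)-\delta^2C(a)-\tfrac65\delta C(b).\tag{12}$$

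If $b<-3/5$, then $\frac45W(1)\le0.32\,\delta\le\frac65\delta C(b)$, because $C(3/5)>0.27$. So (12) holds in this case.

Suppose that $b\ge-3/5$. Fix $t\in[0,1]$ and write $\theta=\Theta(1)$.

*Case $|\Theta(t)|\ge|\theta|$.* We have $\Theta(t)=u\theta+(1-u)a$ with $u=t(1+b)/(1+bt)\in[0,1]$. By concavity, $1-\Theta(t)^2\ge u(1-\theta^2)$. Property (P1) gives $d(\Theta(t))\ge u\,d(\theta)$, that is,

$$W(t)\ge tW(1).$$

*Case $|\Theta(t)|<|\theta|$.* Put $T=t(1+b)+2(1-t)\ge1+b$ and $u=t(1+b)/T$. The average of $\Theta(t)$ and $-a$, with weights $1+bt$ and $1-t$, equals $u\theta$. These weights sum to $T$, so convexity gives

$$(1+bt)C(\Theta(t))+(1-t)C(a)\ge TC(u\theta)\ge(1+b)C(u)C(\theta).$$

Multiplying by $d(\theta)/C(\theta)$ and using (P2), we obtain

$$W(t)\ge C(u)W(1)-\delta(1-t)C(a).$$

Here $1-u=2(1-t)/T\le5(1-t)$.

The function $v\mapsto\bar C(1-v)$ is concave and increases from $0$ to $1$ on $[0,1]$. Hence $1-t\le\bar C(t)$, and in the second case $\bar C(u)\le5\bar C(t)$. Both cases therefore give

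$$W(t)\ge(1-5\bar C(t))\,W(1)-\delta\,\bar C(t)\,C(a).$$

Averaging over $t=|m|$ proves (12), since $5\delta<1/5$.

Replacing $(b,c)$ by $(-b,-c)$ gives the analogue of (12) for $W(-|m|)$ and $W(-1)$. Thus $\Omega_{j+1}\ge\frac45\Omega_j-(\delta^2+\frac65\delta)B_j$, which implies (11).

**Step 2: the advantage at a record.** Let $\beta=5/4$ and $n=k-1-j$. Since $z\ge4/5$, induction using (11) gives

$$B_j\le\beta^nB_{k-1},\qquad \Omega_j\le\beta^n(\Omega_{k-1}+2n\delta B_{k-1}).$$

Put $M=\sum_{n=1}^{k-1}\beta^n$ and $M'=\sum_{n=1}^{k-1}(2n+1)\beta^n$. Iterating (10) yields

$$\Phi_{k-1}\le z^{k-1}D+M\Omega_{k-1}+M'\delta B_{k-1}.$$

We have

$$M'\delta\le1,\qquad (k+2)M\delta\le1.\tag{13}$$

For $k=4$ and $\delta=e^{-7/2}$, the left sides are below $0.77$ and $0.87$. Increasing $k$ by one multiplies $M'$ by at most $1+\frac97\cdot\frac54<e$, and multiplies $(k+2)M$ by at most $\frac76\cdot\frac94<e$. It divides the bound on $\delta$ by $e$, so (13) holds for all $k\ge4$. By (10),

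$$\Lambda\le k\rho z^{k-1}+M\,k\alpha\,\Omega_{k-1}.\tag{14}$$

**Step 3: the cost at an individual.** For real $\omega$, put

$$\chi_\omega(\theta)=(1+\theta)^{1/2+i\omega}(1-\theta)^{1/2-i\omega},\qquad \nu(d\omega)=\frac{d\omega}{\ln2\,(1+4\omega^2)\cosh\pi\omega},$$

with $\chi_\omega(\pm1)=0$. We use the representation

$$\bar C(\theta)=\int\chi_\omega(\theta)\,\nu(d\omega).\tag{15}$$

To verify it, set $\theta=\tanh(\zeta/2)$. Then $\chi_\omega(\theta)=e^{i\omega\zeta}/\cosh(\zeta/2)$ and

$$2\ln2\,\cosh(\zeta/2)\,\bar C(\theta)=e^{-\zeta/2}\ln(1+e^\zeta)+e^{\zeta/2}\ln(1+e^{-\zeta}).$$

Apply the Mellin integral $\int_0^\infty t^{s-1}\ln(1+t)\,dt=\pi/(s\sin\pi s)$ at $s=-\frac12\pm i\omega$. It shows that the right side has Fourier transform $4\pi/((1+4\omega^2)\cosh\pi\omega)$. Inversion gives (15). Taking $\theta=0$ shows that $\nu$ is a probability measure.

Under (2) we have $Z\chi_\omega(\theta)=\chi_\omega(m_1)\chi_\omega(m_2)$. Thus the mean of $\chi_\omega$, which is real by symmetry, multiplies when messages combine. The root has a Poisson number of records with mean $k\alpha$, so

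$$\mathbb E\chi_\omega(m^\circ)=e^{-\lambda(\omega)},\qquad \lambda(\omega)=k\alpha\,\mathbb E\big[Z_{k-1}(1-\operatorname{Re}\chi_\omega(\theta_{k-1}))\big]\ge0.$$

This is the limit of the corresponding finite-depth identity, because $Z\chi_\omega(\theta)$ is bounded and continuous in the children's messages. By (15),

$$\int\lambda\,d\nu=\Lambda,\qquad \int e^{-\lambda}\,d\nu=h.$$

Now combine $m$ with a message equal to $\pm\theta$. By the chain rule, the remaining entropy is

$$\bar C(\theta)+\delta-\mathbb E\bar C(\theta m)=\delta\bar C(\theta)+d(\theta).$$

By (15), it also equals $\eta\int\operatorname{Re}\chi_\omega(\theta)\,e^{-\lambda}\,d\nu$. Hence

$$d(\theta)=\eta\int\big[C(\theta)-1+\operatorname{Re}\chi_\omega(\theta)\big]e^{-\lambda}\,d\nu.$$

Set $\theta=\theta_{k-1}$, multiply by $k\alpha Z_{k-1}$, and average. With $X=\Lambda-\lambda$, this gives

$$k\alpha\,\Omega_{k-1}=\eta e^{-\Lambda}\int Xe^X\,d\nu,\qquad \int X\,d\nu=0,\qquad X\le k.$$

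For every real $X$,

$$X(e^X-1)\le(2+\max\{X,0\})(e^X-1-X).$$

For $X\ge0$, this reduces to $e^X-1-X\ge X^2/2$. For $X\le0$, the right side minus the left vanishes at $0$ and has derivative $e^X(1-X)-1\le0$.

Let $U=\int e^X\,d\nu=he^\Lambda$, so that $U\ge1$ by Jensen's inequality. Then

$$\int Xe^X\,d\nu\le(k+2)(U-1)\le(k+2)\,U\ln U,$$

and therefore

$$k\alpha\,\Omega_{k-1}\le(k+2)\,\delta\,(\Lambda+\ln h).\tag{16}$$

**Step 4: comparison.** Since $\Lambda+\ln h\ge0$, equations (13), (14), and (16) give

$$\Lambda\le k\rho z^{k-1}+\Lambda+\ln h.$$

Thus $h\ge e^{-k\rho z^{k-1}}$. $\square$

## G. Proof of Theorem 8

**Achievability.** We use the following form of the XORSAT theorem (Dietzfelbinger et al. 2010; Pittel and Sorkin 2016; Ayre et al. 2020). If $\alpha<\rho_k$, then $\lfloor\alpha N\rfloor$ independent uniform vectors of weight $k$ in $\mathbb F_2^N$ are linearly independent with probability tending to $1$.

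For even $k$, take $\psi=1\pm\sigma_1\cdots\sigma_k$ with equal probabilities. This is a rule with $D=1$. Its tuples are independent of the labels, and each record reveals one parity. So $I(y;G_\alpha)$ is the expected rank of the incidence matrix over $\mathbb F_2$. The expected number of tuples with a repeated index is $O(1)$, so this rank is $\alpha N+o(N)$ for $\alpha<\rho_k$. Lemma 2(b) gives $\mathrm{Cap}_k\ge\rho_k$. For odd $k$, ignoring one member gives $\mathrm{Cap}_k\ge\rho_{k-1}$.

**Converse.** Suppose that a private release has rate $\rho>\rho_k$. Lemma 2(a) gives $H(y\mid G_\alpha)/N\to1-\rho$, and in particular $\rho\le1$.

Reveal the labels at independent uniform times in $[0,1]$. By the chain rule, $H(y\mid G_\alpha)/N$ is the integral over $\eta\in[0,1]$ of the entropy of $y_1$ given $G_\alpha$ and the other labels, each hidden with probability $\eta$. Conditioning also on the labels at distance at least $\ell$ can only reduce this entropy. Apply Lemma 4 and Fatou's lemma, and then let $\ell\to\infty$. This gives

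$$1-\rho\ge\int_0^1h(\eta)\,d\eta.\tag{17}$$

Put $\delta_0=e^{1/2-k}$. The function $k(1-\xi/(e^\xi-1))$ is concave and bounded on $(0,\infty)$, and it tends to $0$ at $0$. It exceeds $\xi$ at $\xi=k-\frac12$, because $k(2k-1)<e^{k-1/2}-1$ for $k\ge4$. So $\xi_k$ is unique and exceeds $k-\frac12$, which means $1-z_k<\delta_0$.

Define $g(\delta)=\delta\exp(k\rho(1-\delta)^{k-1})$. It has positive derivative on $[0,\delta_0]$, because $k(k-1)\delta_0<1$. Also $g(1-z_k)>1$, because $\rho>\rho_k$. For each $\eta\in[0,1]$ there is therefore a unique $z(\eta)\in[z_k,1]$ with $g(1-z(\eta))=\eta$.

By Lemma 7, either $\eta h(\eta)>\delta_0$ or $g(\eta h(\eta))\ge\eta$. In both cases $\eta h(\eta)\ge1-z(\eta)$. For $\eta>0$ this says

$$h(\eta)\ge e^{-k\rho z(\eta)^{k-1}}.\tag{18}$$

Now put

$$\Psi(\eta,z)=\eta e^{-k\rho z^{k-1}}-\rho\big(1-kz^{k-1}+(k-1)z^k\big).$$

Its derivative in $z$ is

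$$\rho k(k-1)z^{k-2}e^{-k\rho z^{k-1}}\big(g(1-z)-\eta\big).$$

So $z(\eta)$ is a stationary point, and it maximizes $\Psi(\eta,\cdot)$ on $[z_k,1]$. It follows that the derivative of $\Psi(\eta,z(\eta))$ is the right side of (18). Since $\Psi(0,1)=0$, equation (17) yields

$$1-\rho\ge\Psi(1,z(1))\ge\Psi(1,z_k).$$

Equivalently, $f(\rho)\le0$, where

$$f(t)=e^{-ktz_k^{k-1}}-1+t\big(kz_k^{k-1}-(k-1)z_k^k\big).$$

The function $f$ is strictly convex and $f(0)=0$. The equation defining $\xi_k$ gives

$$f(\rho_k)=-z_k+\xi_k(1-z_k)+\xi_kz_k/k=0.$$

Hence $f(\rho)>0$, a contradiction. $\square$

## H. Proof of Theorem 9

Use Step 4 of Appendix D with $\varepsilon=0$, $\Delta\ne0$, and $\kappa=2\alpha/3$. By (6) and Lemma 4(a), $\liminf_NL_N(\alpha)\ge r>0$. This bound does not even use the exposed label. If $\alpha>3/2$, letting $\Delta\to0$ in (7) gives the stated lower bound.

Suppose that $\alpha\le3/2$. Let $q_\ell(\Delta)$ be the variance of the root's posterior mean given the first $\ell$ generations and the labels at depth $\ell$. Lemma 4 gives $\limsup_NL_N(\alpha)\le q_\ell(\Delta)$.

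For fixed $\ell$, the law of the labelled tree is continuous in $\Delta$ in total variation. Since $q_\ell(\Delta)$ equals $1-\Delta^2$ minus an optimal risk under a bounded loss, it is also continuous. Let $\Delta\to0$ and then $\ell\to\infty$. Step 3 of Appendix D gives $q_\ell(0)\to0$. $\square$

## I. Limitations and Future Work

The exact capacity for odd $k\ge5$ remains open, as does the capacity for unequal priors. Our model uses uniformly sampled tuples, and the bounds do not apply to tuples chosen by design. Finally, Definition 1 concerns typical individuals and an adversary without features. The upper bounds apply to any stronger privacy requirement, but the constructions need not satisfy one.
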